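# Pareto Optimal Diffusion Auctions for Doubly Regular Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

In a diffusion auction, buyers must be willing to invite their own competitors. Zhang, Zheng and Zhao showed that no truthful diffusion auction maximizes expected revenue on every network. We ask which auctions cannot be improved on one network without a loss on another. We consider one item and independent valuations on $[0,1]$ whose virtual values and virtual costs are strictly increasing, and we allow the seller to pay rewards. For every set of possible networks, we construct an explicit deterministic auction that passes the item along a sequence of buyers by repeatedly buying it back. Any truthful, individually rational auction that earns more on a network in the set earns less on one of its subnetworks in the set, even if it is randomized. This property determines our auction on the set, up to null sets of valuations. As applications, we characterize the sets of networks that admit an optimal auction, and decide when the Closest Winner of Myerson's mechanism is Pareto optimal. Among identical log-concave priors with support $[0,1]$, this happens only for the uniform prior.

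## 1 Introduction

A seller on a social network can reach most buyers only through other buyers. Diffusion auctions [9] are designed so that inviting all neighbors and bidding truthfully is a dominant strategy. The resulting incentive constraints link different networks, since a buyer can always make the network look smaller than it is.

Zhang, Zheng and Zhao [13] studied what this means for revenue. Their $k$-Partial Winner of Myerson's ($k$-PWM) earns Myerson's optimal revenue on all networks with exactly $k$ buyers, from which they deduce that no mechanism is optimal on all networks. They then turn to approximation and propose the Closest Winner of Myerson's (CWM). It sells to the buyer closest to the seller who would win Myerson's auction by inviting nobody.

Comparing revenue network by network orders mechanisms only partially, and the impossibility result says that this order has no greatest element. We ask about its maximal elements. *Can CWM and $k$-PWM be improved without a loss on any network? If so, is there an improvement that cannot be improved again?* Approximation ratios do not answer these questions, because they look only at the worst network.

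Our starting point is that a buyer who can win by staying silent effectively owns an option on the item. The seller cannot revoke this option, but can buy it back when a better buyer appears. That buyer then owns an option too, and the argument repeats. For any set $S$ of networks, this leads to a mechanism that we call the *Buyback Winner of Myerson's* ($S$-BWM). We write BWM when $S$ contains all networks, and $k$-BWM when it contains those with at least $k$ buyers.

We assume independent, possibly different, priors on $[0,1]$ that are *doubly regular*: virtual values and virtual costs are strictly increasing. This replaces the hazard rate assumption of [13] and covers all log-concave densities with full support. We prove the following.

- **Optimality.** A mechanism that beats $S$-BWM on a network in $S$ loses to it on a subnetwork in $S$, and $S$-BWM is essentially the only mechanism with this property (Theorem 8). For a finite population, $k$-BWM is also the limit of Bayesian optimal auctions as each additional buyer beyond $k$ becomes unlikely (Theorem 10).
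- **Existence of an optimum.** An optimal mechanism over $S$ exists if and only if no single buyer can turn a network in $S$ into one in $S$ with fewer buyers (Theorem 11).
- **Improving $k$-PWM.** $k$-BWM is optimal on networks with $k$ buyers, dominates $k$-PWM, and is Pareto optimal over all networks (Theorem 12).
- **Improving CWM.** BWM earns at least as much as CWM in expectation on every network, and makes no buyer worse off (Theorem 5). CWM is Pareto optimal exactly when every prior has density at most 1 at its reserve price (Theorem 13). For identical log-concave priors this singles out the uniform prior, and the gain over CWM can be almost the entire optimal revenue (Propositions 14 and 15).

As in the model of [13], payments may be negative. BWM can run a deficit on particular bid profiles, and all revenue comparisons are in expectation over valuations.

### 1.1 Other Related Work

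Rewarding the buyers who are critical for reaching the highest bidder goes back to the network VCG mechanism and the Information Diffusion Mechanism (IDM) [9]. Li, Hao and Zhao [8] characterize incentive-compatible diffusion auctions. Bhattacharyya et al. [3] optimize revenue within a class of referral auctions. Huang et al. [6] add a reserve price to IDM and prove approximation guarantees, and Zhang et al. [12] obtain approximation guarantees through randomization. Our results concern exact optimality against all truthful, individually rational mechanisms. Undominated mechanisms have been studied in other settings, for example among Groves mechanisms [5], but we know of no such study across networks.

Several of our ingredients are borrowed. Potential winners and their minimal payments come from [13]. Comparing one agent's virtual value with another's virtual cost is the rule of the optimal broker of Myerson and Satterthwaite [11]. Mixing these two functions is a standard way to handle type-dependent outside options [7]. Buybacks also appear in online allocation [1] and airline overbooking [4]. In our problem the outside options are created by the mechanism's own behavior on smaller networks. We show that this recursion has a closed-form solution on every graph.

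## 2 Preliminaries

### 2.1 The Model

A seller $s$ has one item, and potential buyers are indexed by the positive integers. A *structure* $r$ consists of a finite nonempty set $V(r)$ of buyers, the seller's neighbors $r_s\subseteq V(r)$, and neighbor sets $r_i\subseteq V(r)\setminus\{i\}$, such that every buyer is reachable from $s$ by a directed path. Let $n(r)=|V(r)|$. We write $R$ for the set of all structures, $R_k$ for those with $k$ buyers, and $R_{\ge k}$ for those with at least $k$.

**Definition 1.** An **$i$-cut** of $r$ is obtained by replacing $r_i$ with a subset, possibly $r_i$ itself, and deleting the buyers who become unreachable. We write $r'<r$ if $r'$ is obtained from $r$ by a sequence of cuts by buyers and $n(r')<n(r)$.

A mechanism maps a reported structure $r$ and bids $v\in[0,1]^{V(r)}$ measurably to winning probabilities $\pi_i(r,v)$, with sum at most 1, and expected payments $p_i(r,v)\in\mathbb R$. Buyers outside $V(r)$ get and pay nothing. The truthful utility of $i$ is $u_i(r,v)=v_i\pi_i(r,v)-p_i(r,v)$. When passing to a cut, we restrict $v$ to the remaining buyers.

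**Definition 2.** A mechanism is **individually rational (IR)** if $u_i\ge 0$ always. It is **incentive compatible (IC)** if, for all $r$, $v$, $i\in V(r)$, all $i$-cuts $r'$ of $r$ and all bids $v_i'$,
$$u_i(r,v)\ \ge\ v_i\,\pi_i(r',v_i',v_{-i})-p_i(r',v_i',v_{-i}).$$

Equivalently, truthful bidding is optimal on each fixed structure, and $u_i(r,v)\ge u_i(r',v)$ for every $i$-cut $r'$.

Valuations are independent. Buyer $i$ has a known distribution $F_i$ on $[0,1]$, with a density $f_i$ that is positive and continuous on $(0,1)$. Her *virtual value* and *virtual cost* are
$$\phi_i(x)=x-\frac{1-F_i(x)}{f_i(x)},\qquad \psi_i(x)=x+\frac{F_i(x)}{f_i(x)}=\phi_i(x)+\frac1{f_i(x)}.$$
**Throughout the paper, priors are doubly regular:** $\phi_i$ and $\psi_i$ are strictly increasing. This holds when $f_i$ is log-concave, since $F_i$ and $1-F_i$ are then log-concave [2].

We extend both functions to the endpoints by limits. The identities
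$$\int_x^1\phi_if_i=x(1-F_i(x)),\qquad \int_0^x\psi_if_i=xF_i(x)$$
give $\phi_i(0)<0$, $\phi_i(1)=1$ and $\psi_i(0)=0$. Hence both inverses are defined on $[0,1]$, and $\psi_i^{-1}(y)\le y\le\phi_i^{-1}(y)$, where the second inequality is strict for $y<1$. The reserve price is $\tau_i=\phi_i^{-1}(0)\in(0,1)$. We set $\phi_i^{-1}(\infty)=\infty$.

Let $\mathrm{Rev}_M(r)=\mathbb E[\sum_ip_i(r,v)]$ be the expected revenue of $M$ on $r$. All mechanisms compared below are IC and IR.

**Definition 3.** Let $S\subseteq R$. A mechanism $M'$ **dominates** $M$ over $S$ if it earns at least as much on every $r\in S$ and more on some $r\in S$. A mechanism $M$ is

- **optimal** over $S$ [13] if no mechanism earns more on any $r\in S$;
- **Pareto optimal** over $S$ if no mechanism dominates it over $S$;
- **optimal from below** over $S$ if, whenever $\mathrm{Rev}_{M'}(r)>\mathrm{Rev}_M(r)$ for some $M'$ and $r\in S$, there is $r'\in S$ with $r'<r$ and $\mathrm{Rev}_{M'}(r')<\mathrm{Rev}_M(r')$.

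Optimality implies optimality from below, which implies Pareto optimality.

### 2.2 Myerson's Mechanism

Let $y_i=\phi_i(v_i)$ be the virtual bid of $i$, and let
$$c_i=c_i(r)=\max\bigl(\{0\}\cup\{y_j: j\in V(r)\setminus\{i\}\}\bigr).$$
*Myerson's winner* is the buyer with the highest nonnegative virtual bid, if there is one, with ties broken by index. Myerson's mechanism sells to this buyer $i$ at price $\phi_i^{-1}(c_i)$. Its revenue is $\mathrm{OPT}(r)=\mathbb E[Y]$, where $Y=\max\{0,\max_jy_j\}$.

When $r$ and $v_{-i}$ are fixed, we view $\pi_i$ and $u_i$ as functions of $v_i$. By Myerson's lemma [10], in every IC and IR mechanism $\pi_i$ is nondecreasing and
$$u_i(x)=u_i(0)+\int_0^x\pi_i,\qquad \mathrm{Rev}_M(r)=\sum_i\mathbb E\bigl[y_i\pi_i-u_i(0)\bigr].\tag{1}$$
We define the *loss on buyer $i$*, a function of $v_{-i}$, by
$$L_i=u_i(0)+\int_0^1g_i\,\pi_i,\qquad\text{where } g_i(x)=(c_i-\phi_i(x))^+f_i(x).$$

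**Lemma 1.** *Every IC and IR mechanism satisfies*
$$\mathrm{OPT}(r)-\mathrm{Rev}_M(r)=\mathbb E\Bigl[Y\Bigl(1-\sum_i\pi_i\Bigr)\Bigr]+\sum_i\mathbb E[L_i]\ \ge 0.$$
*If $\mathrm{Rev}_M(r)=\mathrm{OPT}(r)$, then $u_i(x)=(x-\phi_i^{-1}(c_i))^+$ for all $x$ and almost all $v_{-i}$.*

*Proof.* The identity follows from (1) and $Y-y_i=(c_i-y_i)^+$. All its terms are nonnegative. If they vanish, then almost surely $u_i(0)=0$, $\pi_i=0$ when $y_i<c_i$, and the item is sold when $Y>0$. Thus $\pi_i=1$ when $y_i>c_i$, and (1) gives the utility. ∎

## 3 Diffusion Mechanisms with Buybacks

### 3.1 The Buyback Winner of Myerson's

A buyer $a\ne i$ is *critical* for $i$ if every path from $s$ to $i$ passes through $a$ [9]. The critical buyers of $i$ occur in the same order on every simple path to $i$, and they do not depend on $r_i$. Listed in this order and followed by $i$, they form the *critical sequence* of $i$. The critical sequence of each member is a prefix of it. We will also use the following fact.

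> (∗) If $a$ precedes $i$ in the critical sequence of $h$, then every $a$-cut that contains $i$ contains $h$.

Indeed, a simple path from $s$ to $h$ visits $a$ before $i$, so its part from $i$ to $h$ avoids $a$.

**Definition 4.** Buyer $i$ is an **$S$-potential winner** if she is Myerson's winner in some $i$-cut that belongs to $S$. Let
$$m_i=\min\{c_i(r'): r'\in S\text{ is an $i$-cut of }r\},$$
with $m_i=\infty$ if there is no such cut.

Buyer $i$ is an $S$-potential winner if $y_i>m_i$, and only if $y_i\ge m_i$. Every $S$-potential winner lies in the critical sequence of Myerson's winner, since no other buyer can remove that winner.

A *buyback rule* is a family $b$ of nondecreasing functions $b_i:[0,1]\to[0,1]$ with $b_i\le\psi_i^{-1}$. It may depend on $r_s$, which no buyer can change. The value $b_i(y)$ is what the seller offers $i$ for the item when another buyer has virtual bid $y$.

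> **The Buyback Mechanism $M(S,b)$**
>
> INPUT: a reported structure $r$ and bids $v$.
>
> 1. If there is no Myerson's winner, allocate nothing, charge nothing and stop. Otherwise call her $h$.
> 2. Start with no *holder* and with *floor* $z=0$. For each $i$ in the critical sequence of $h$, in order:
>    - Set $P_i=\phi_i^{-1}(\max\{m_i,z\})$ and $Q_i=b_i(c_i)$.
>    - Make $i$ the holder if she is an $S$-potential winner and either there is no holder or the current holder $w$ has $v_w<b_w(y_i)$. In that case, set $z=\inf\{y\in[0,1]:b_i(y)>v_i\}$, where $\inf\emptyset=\infty$.
> 3. If there is a last holder $w$ and $v_w\ge Q_w$, she wins and pays $P_w$.
> 4. Every buyer $i$ in the sequence who does not win receives $(Q_i-P_i)^+$. All other payments are zero.
>
> OUTPUT: the allocation and the payments.

Intuitively, each holder buys the item at $P_i$ and may sell it back at $Q_i$. Two choices of $b$ matter most.

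- **$S$-CWM** takes $b_i=0$, so the first $S$-potential winner keeps the item. For $S=R$ this is CWM, and for $S=R_k$ it is $k$-PWM.
- **$S$-BWM** takes $b_i=\psi_i^{-1}$. A holder $w$ is then replaced by a later $S$-potential winner $i$ exactly when $\phi_i(v_i)>\psi_w(v_w)$. BWM is the case $S=R$, and $k$-BWM is the case $S=R_{\ge k}$.

**Example 1.** Let $F(x)=x^2$, so $\tau\approx0.577$ and $\psi(x)=3x/2$. Take the path $s\to1\to2$ with $v_1=0.6$ and $v_2=0.98$. CWM sells to buyer 1 at $0.577$. Since $y_2\approx0.96>\psi(v_1)=0.9$, BWM sells to buyer 2 at $\phi^{-1}(0.9)\approx0.951$ and pays buyer 1 about $0.063$. Its revenue is about $0.888$. If instead $v_1=0.3$, both mechanisms sell to buyer 2 at $0.577$, but BWM still pays the reward. Theorem 5 shows that gains of the first kind outweigh losses of the second.

**Lemma 2.** *Fix $r$, $i\in V(r)$ and $v_{-i}$. There is $z_i\in[0,1]\cup\{\infty\}$, independent of $v_i$ and the same for all $i$-cuts of $r$, with the following property. Put $P_i=\phi_i^{-1}(\max\{m_i,z_i\})$ and $Q_i=b_i(c_i)$. In $M(S,b)$:*

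1. *buyer $i$ becomes a holder if $v_i>P_i$, and only if $v_i\ge P_i$;*
2. *if she wins, she pays $P_i$ and $v_i\ge\max\{P_i,Q_i\}$;*
3. *if she loses, she receives $(Q_i-P_i)^+$ and $v_i\le\max\{P_i,Q_i\}$.*

*In particular, $u_i=\max\{0,\ v_i-P_i,\ Q_i-P_i\}$.*

*Proof.* Run the holder updates of Step 2 on the critical buyers of $i$ only. In this run, treat $a$ as an $S$-potential winner if she is Myerson's winner in an $a$-cut in $S$ that *omits $i$*. Let $z_i$ be the final floor. Neither these cuts nor the critical buyers of $i$ depend on her report, so neither does $z_i$.

Suppose that $i$ is in the critical sequence of $h$. By (∗), a predecessor $a$ cannot be Myerson's winner in an $a$-cut containing $i$. Hence the actual floor on reaching $i$ is $z_i$, and $P_i$ is the price computed in Step 2. If there is a current holder $w$, the condition $v_w<b_w(y_i)$ holds when $y_i>z_i$, and it implies $y_i\ge z_i$. Together with the remark after Definition 4, this proves item 1.

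Item 2 now follows from Step 3. For item 3, a buyer who never holds the item has $v_i\le P_i$. A holder replaced by $j$ has $v_i<b_i(y_j)\le Q_i$, and a last holder who loses has $v_i<Q_i$.

Now suppose that $h$ does not exist, or that $i$ is outside her critical sequence. Then no $i$-cut changes $c_i$, so $m_i\ge c_i\ge y_i$. Hence $P_i\ge\phi_i^{-1}(c_i)\ge\max\{v_i,Q_i\}$. Buyer $i$ never holds the item and receives nothing, as the three items require. ∎

**Theorem 3.** *For every $S\subseteq R$ and every buyback rule $b$, the mechanism $M(S,b)$ is IR and IC on all of $R$.*

*Proof.* IR follows from Lemma 2. If $i$ reports an $i$-cut, then $z_i$ is unchanged, $m_i$ can only rise, and $c_i$ can only fall. Her new prices therefore satisfy $P_i'\ge P_i$ and $Q_i'\le Q_i$. Whatever she bids, she obtains $v_i-P_i'$ or $(Q_i'-P_i')^+$. Neither exceeds her truthful utility. ∎

### 3.2 The Revenue from Buybacks

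**Lemma 4.** *On a structure $r\in S$, the mechanism $M(S,b)$ sells the item whenever Myerson's winner $h$ exists.*

*Proof.* Since $r$ is an $h$-cut of itself, $h$ is an $S$-potential winner. If she becomes the holder, she wins, because $v_h\ge\phi_h^{-1}(c_h)\ge Q_h$. Otherwise there is a holder $w$ with $v_w\ge b_w(y_h)=Q_w$, and $w$ wins. ∎

**Theorem 5.** *Let $r\in S$, and let $w_1,\dots,w_T$ be the successive holders in $M(S,b)$. Then*
$$\mathrm{Rev}_{M(S,b)}(r)=\mathrm{Rev}_{S\text{-CWM}}(r)+\mathbb E\Bigl[\sum_{t=2}^T\bigl(P_{w_t}-\psi_{w_{t-1}}(v_{w_{t-1}})\bigr)\Bigr],$$
*and every term of the sum is positive. Moreover, on every bid profile each buyer's utility is at least her utility in $S$-CWM.*

*Proof.* Write the revenue as $\sum_tP_{w_t}-\sum_ie_i$. Here $e_i=0$ for the winner, $e_i=Q_i$ for a holder who loses, and $e_i=(Q_i-P_i)^+$ for a buyer who never holds the item.

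Fix $v_{-i}$. If $Q_i\le P_i$, then almost surely $i$ is not a losing holder and $e_i=0$. If $Q_i>P_i$, Lemma 2 gives
$$\mathbb E[e_i\mid v_{-i}]=(Q_i-P_i)F_i(P_i)+Q_i\bigl(F_i(Q_i)-F_i(P_i)\bigr)=\int_{P_i}^{Q_i}\psi_if_i.$$
In both cases, the conditional expectation of $e_i$ equals that of $\psi_i(v_i)\mathbf 1\{i\text{ is a losing holder}\}$. By Lemma 4, the losing holders are $w_1,\dots,w_{T-1}$. Since $S$-CWM sells to $w_1$ at $P_{w_1}$, the identity follows.

When $j$ replaces $w$, we have $\psi_w(v_w)<y_j\le1$, and the floor is at least $\psi_w(v_w)$. Both facts follow from $b_w\le\psi_w^{-1}$. Hence $P_j\ge\phi_j^{-1}(\psi_w(v_w))>\psi_w(v_w)$.

Finally, only $w_1$ can have positive utility in $S$-CWM. By Lemma 2 she still gets at least $v_{w_1}-P_{w_1}$. ∎

## 4 Pareto Optimal Diffusion Mechanisms

### 4.1 Optimality from Below

Lemma 1 splits the gap to Myerson's revenue into a term for not selling and one loss per buyer. For $S$-BWM the first term vanishes on $S$, by Lemma 4. We now show that $S$-BWM also minimizes every buyer's loss separately, given what she can secure on smaller structures. We begin with a one-buyer problem.

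**Lemma 6.** *Fix a doubly regular prior, $c\in[0,1)$ and $P\in[\tau,\infty]$. Put*
$$a=\phi^{-1}(c),\qquad g=(c-\phi)^+f,\qquad\theta=\max\{P,\psi^{-1}(c)\}.$$
*For measurable $\pi:[0,1]\to[0,1]$ and $u(0)\ge0$, let $u(1)=u(0)+\int_0^1\pi$ and $L=u(0)+\int_0^1g\pi$. Let $L^*$ be the value of $L$ for $\pi^*=\mathbf 1\{x>\theta\}$ and $u^*(0)=(\psi^{-1}(c)-P)^+$. Let $d=(1-P-u(1))^+$ if $P<a$, and $d=0$ otherwise. Then*
$$L-L^*+d\ \ge\ \int_0^1\kappa\,|\pi-\pi^*|,\tag{2}$$
*where $\kappa\ge0$ does not depend on $\pi$ or $u(0)$ and is positive almost everywhere on $(0,a)$.*

*Proof.* Note that $g$ is positive on $(0,a)$ and zero on $[a,1)$. If $P\ge a$, then $u^*(0)=0$ and $\pi^*=0$ on $(0,a)$. So $L^*=0$, and (2) holds with $\kappa=g$.

Let $P<a$. Then $0<\theta<a$, so $\lambda:=g(\theta)$ is positive. We have $c\le\psi(\theta)=\phi(\theta)+1/f(\theta)$, with equality if $\theta>P$. Hence $\lambda\le1$, with equality if $\theta>P$. Since $u^*(0)=\theta-P$, this gives
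$$(1-\lambda)u^*(0)=0,\qquad u^*(1)=1-P.$$

The function $\phi+\lambda/f=(1-\lambda)\phi+\lambda\psi$ is strictly increasing and equals $c$ at $\theta$. Therefore $g>\lambda$ on $(0,\theta)$ and $g<\lambda$ on $(\theta,1)$. It follows that $(g-\lambda)(\pi-\pi^*)=|g-\lambda|\,|\pi-\pi^*|$. Now write
$$L=(1-\lambda)u(0)+\lambda u(1)+\int_0^1(g-\lambda)\pi$$
and subtract the same expression for $L^*$. The first difference is nonnegative and the second is at least $-d$. This proves (2) with $\kappa=|g-\lambda|$. ∎

Write $B$ for $S$-BWM and mark its quantities with a star. For a mechanism $M$, define
$$D_i(r)=\sup_{v_i}\,\bigl|u_i(r,v)-u_i^*(r,v)\bigr|,$$
a function of $v_{-i}$. We say that $M$ *agrees with $B$ on $r$* if $\mathbb E[D_i(r)]=0$ for all $i\in V(r)$. By (1), this means that their allocations and payments on $r$ coincide almost everywhere. A sequence $M_\nu$ *converges to $B$ on $r$* if $\mathbb E[D_i(r)]\to0$ for all $i\in V(r)$. We state the next lemma for sequences so that it also applies in Section 4.2.

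**Lemma 7.** *Let $r\in S$, and let IC and IR mechanisms $M_\nu$ converge to $B$ on every $r'\in S$ with $r'<r$. Then $\limsup_\nu\mathrm{Rev}_{M_\nu}(r)\le\mathrm{Rev}_B(r)$. If $\mathrm{Rev}_{M_\nu}(r)\to\mathrm{Rev}_B(r)$, then $M_\nu$ converges to $B$ on $r$.*

*Proof.* We suppress $\nu$. For each $i$ and each $v_{-i}$ with $c_i<1$, which holds almost surely, apply Lemma 6 with $c=c_i$ and with the price $P=P_i$ of $B$. By Lemma 2, the starred solution there is exactly how $B$ treats $i$. Let $d_i$ and $\kappa_i$ be the resulting $d$ and $\kappa$.

We first show that $\mathbb E[d_i]\to0$. If $P_i<\phi_i^{-1}(c_i)$, then $m_i<c_i$. So $m_i$ is attained at an $i$-cut $r'\in S$ with fewer buyers. On $r'$ both $m_i$ and $z_i$ are the same as on $r$, and hence $u_i^*(r',1,v_{-i})=1-P_i$. By IC,
$$u_i(r,1,v_{-i})\ \ge\ u_i(r',1,v_{-i})\ \ge\ 1-P_i-D_i(r').$$
Thus $d_i$ is at most the sum of $D_i(r')$ over the finitely many $i$-cuts $r'<r$ in $S$, and $\mathbb E[d_i]\to0$.

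Lemmas 1 and 4 give
$$\mathrm{Rev}_B(r)-\mathrm{Rev}_{M}(r)+\sum_i\mathbb E[d_i]=\mathbb E\Bigl[Y\Bigl(1-\sum_i\pi_i\Bigr)\Bigr]+\sum_i\mathbb E[L_i-L_i^*+d_i].$$
Every integrand on the right is nonnegative, by (2) and $\sum_i\pi_i\le1$. This proves the first claim.

If the revenues converge, every term on the right tends to zero. This has three consequences:

- $\mathbb E|L_i-L_i^*|\to0$;
- $\sum_j\pi_j\to1$ in measure on $\{Y>0\}$;
- $\pi_i\to\pi_i^*$ in measure on $\{y_i<c_i\}$, by (2) and the positivity of $\kappa_i$ there.

Here it does not matter whether we use the priors or Lebesgue measure, as they are finite and have the same null sets. On $\{y_i>c_i\}$ we have $Y>0$ and $y_j<c_j$ for all $j\ne i$. So on that set
$$\pi_i=\sum_j\pi_j-\sum_{j\ne i}\pi_j\ \longrightarrow\ 1-\sum_{j\ne i}\pi_j^*=\pi_i^*.$$
Ties have probability zero, so $\pi_i\to\pi_i^*$ in measure on the whole space.

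Since $g_i\le(1+|\phi_i|)f_i$, which is integrable, dominated convergence gives $\mathbb E\int_0^1(1+g_i)|\pi_i-\pi_i^*|\to0$. Finally, (1) and the definition of $L_i$ give
$$D_i(r)\le|L_i-L_i^*|+\int_0^1(1+g_i)\,|\pi_i-\pi_i^*|,$$
so $\mathbb E[D_i(r)]\to0$. ∎

**Theorem 8.** *For independent doubly regular priors and every $S\subseteq R$, $S$-BWM is optimal from below over $S$, and hence Pareto optimal over $S$, among all randomized IC and IR mechanisms. Every mechanism that is optimal from below over $S$ agrees with it on every $r\in S$.*

*Proof.* We prove the following claim for $r\in S$, by induction on $n(r)$. If $M$ earns at least as much as $B$ on every $r'<r$ in $S$, then $\mathrm{Rev}_M(r)\le\mathrm{Rev}_B(r)$, with equality only if $M$ agrees with $B$ on $r$.

The relation $<$ is transitive, so the hypothesis of the claim also holds at every $r'<r$ in $S$. By induction, $M$ earns exactly as much as $B$ on each such $r'$ and agrees with it there. Lemma 7, applied to the constant sequence $M$, proves the claim for $r$. Hence $B$ is optimal from below.

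Now let $M$ be optimal from below as well. If $M$ and $B$ earn the same on all $r'<r$ in $S$, then neither earns more than the other on $r$. By induction they earn the same throughout $S$, and the claim shows that they agree. ∎

The same argument identifies the role of $S$-CWM.

**Proposition 9.** *Among deterministic IC and IR mechanisms with nonnegative payments, $S$-CWM is optimal from below over $S$.*

*Proof.* Let stars now refer to $S$-CWM. A mechanism in this class has $u_i(0)=0$, and $\pi_i$ is a step function with threshold $1-u_i(1)$. If $P_i<\phi_i^{-1}(c_i)$ and $d_i=0$, this threshold is at most $P_i$, so $\pi_i\ge\pi_i^*$ almost everywhere. If $P_i\ge\phi_i^{-1}(c_i)$, then $\pi_i^*=0$ wherever $g_i>0$. Thus (2) holds with $\kappa=g_i$ whenever $d_i=0$. In Lemma 7 for constant sequences, $d_i=0$ almost surely. So that lemma and the induction of Theorem 8 apply unchanged. ∎

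### 4.2 Priors over Structures

Zhang, Zheng and Zhao [13] suggest placing a prior first on the number of buyers and then on the structure. Optimality from below describes one end of this problem, in which larger markets are much less likely than smaller ones.

Fix $k$ and a finite set $N$ of at least $k$ buyers. Let $U$ be the set of structures in $R_{\ge k}$ whose buyers lie in $N$. Give them arbitrary weights $\omega(r)>0$, and put
$$W_\varepsilon(M)=\sum_{r\in U}\omega(r)\,\varepsilon^{n(r)}\,\mathrm{Rev}_M(r).$$

**Theorem 10.** *Let $\varepsilon_\nu\downarrow0$, and let $M_\nu$ maximize $W_{\varepsilon_\nu}$ among IC and IR mechanisms up to an error $o(\varepsilon_\nu^{|N|})$. Then on every $r\in U$, $M_\nu$ converges to $k$-BWM, and so does its revenue.*

*Proof.* Let $B$ be $k$-BWM. Suppose that the statement holds for structures in $U$ with fewer than $n$ buyers, where $k\le n\le|N|$. By Lemma 7,
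$$\limsup_\nu\bigl(\mathrm{Rev}_{M_\nu}(r)-\mathrm{Rev}_B(r)\bigr)\le0\quad\text{for all }r\in U\cap R_n.\tag{3}$$

Define $M_\nu'$ as follows. With fewer than $k$ buyers it does nothing. With at least $k$ but fewer than $n$ buyers it runs $M_\nu$. With at least $n$ buyers it runs $B$ and gives each buyer $i$ a bonus. The bonus is the maximum of $D_i(r')$, computed for $M_\nu$, over her cuts with $k\le n(r')<n$, or zero if there are none.

The bonus is independent of her bid and cannot increase when she invites fewer neighbors. It also raises her utility to at least what $M_\nu$ gives her on each such cut, because $u_i^*(r,v)\ge u_i^*(r',v)$. So $M_\nu'$ is IC and IR. By the induction hypothesis, its expected bonuses on $U$ tend to zero.

Now compare $W_{\varepsilon_\nu}(M_\nu)$ with $W_{\varepsilon_\nu}(M_\nu')$ and divide by $\varepsilon_\nu^n$. The terms with fewer than $n$ buyers cancel. Those with more than $n$ favor $M_\nu$ by at most $O(\varepsilon_\nu)$, since its revenue is at most 1. Therefore
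$$\sum_{r\in U\cap R_n}\omega(r)\bigl(\mathrm{Rev}_{M_\nu}(r)-\mathrm{Rev}_B(r)\bigr)\ge-o(1).$$
With (3), this forces every term to tend to zero. Lemma 7 completes the induction. ∎

## 5 Consequences for Existing Mechanisms

### 5.1 Existence of Optimal Mechanisms

Call $S$ *cut-free* if no structure in $S$ has an $i$-cut in $S$ with fewer buyers. The set $R_k$ is cut-free, as is the set of structures without critical buyers, while $R$ is not. For our priors, the next theorem therefore contains both existence results of [13] and its impossibility result.

**Theorem 11.** *An optimal mechanism over $S$ exists if and only if $S$ is cut-free. In that case $S$-CWM is optimal over $S$.*

*Proof.* If $S$ is cut-free and $r\in S$, then Myerson's winner $h$ is the only $S$-potential winner, and $m_h=c_h$. So $S$-CWM earns $\mathrm{OPT}(r)$, which is optimal by Lemma 1.

Singletons are cut-free, so an optimal mechanism over any $S$ must earn $\mathrm{OPT}(r)$ on every $r\in S$. Suppose that $r\in S$ has an $i$-cut $r'\in S$ with fewer buyers. With positive probability $c_i(r')<c_i(r)$. Lemma 1 then gives $u_i(r',1,v_{-i})>u_i(r,1,v_{-i})$ for some $v_{-i}$, contradicting IC. ∎

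### 5.2 The Partial Winner of Myerson's

**Theorem 12.** *$k$-BWM is optimal over $R_k$, dominates $k$-PWM over $R$, and is Pareto optimal over $R$.*

*Proof.* With fewer than $k$ buyers, both mechanisms do nothing. Let $n(r)\ge k$, and suppose that $k$-PWM sells to $w$, who is Myerson's winner in a $w$-cut $r'\in R_k$.

Let $a$ be critical for $w$. By (∗), an $a$-cut in which $a$ is Myerson's winner omits $w$. Its buyers are reachable without passing through $w$, so they lie in $V(r')\setminus\{w\}$ and number fewer than $k$. Hence $w$ is the first $R_{\ge k}$-potential winner, and $R_{\ge k}$-CWM also sells to her.

Both $k$-PWM and $R_{\ge k}$-CWM have $u_i(0)=0$ and sell only at nonnegative virtual bids. By (1), the latter earns at least as much as the former. By Theorem 5, so does $k$-BWM, which is therefore optimal over $R_k$. On a star with $k+1$ buyers adjacent to the seller, $k$-PWM earns nothing and $k$-BWM earns $\mathrm{OPT}$. This proves domination.

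Finally, let $M$ earn at least as much as $k$-BWM on all of $R$. By Theorem 8, it earns exactly as much on $R_{\ge k}$. Take $r$ with $n(r)<k$ and $i\in V(r)$. Attach $k-n(r)$ new neighbors to $i$ to obtain $r^+\in R_k$. By IC and Lemma 1, almost surely
$$u_i(r,1,v_{-i})\le1-\phi_i^{-1}(c_i(r^+)).$$
The left side does not depend on the new buyers, and the right side tends to zero as one of their valuations tends to 1. So the left side vanishes almost surely. By (1) and IR, $u_i(0)$ and $\pi_i$ vanish almost surely too. Thus $M$ earns zero on $r$, and it does not dominate $k$-BWM. ∎

The last step also shows that earning nothing below $k$ buyers is unavoidable for any mechanism that is optimal over $R_k$.

### 5.3 The Closest Winner of Myerson's

**Theorem 13.** *CWM is Pareto optimal over $R$ if and only if $f_i(\tau_i)\le1$ for every $i$, and in that case it equals BWM. If $f_i(\tau_i)>1$, then BWM earns strictly more than CWM on every structure in which $i$ is critical for some buyer.*

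*Proof.* Note that $\psi_i(\tau_i)=1/f_i(\tau_i)$. If $f_i(\tau_i)\le1$ for all $i$, then $\psi_i^{-1}\le\tau_i\le P_i$ on $[0,1]$. No holder is replaced and no reward is paid. So BWM equals CWM, and Theorem 8 applies.

Let $f_i(\tau_i)>1$, and let $i$ be critical for $j$. Since $\psi_i(\tau_i)<1$, with positive probability $v_i>\tau_i$, $y_j>\psi_i(v_i)$, and all other virtual bids are negative. Then $i$ is the first holder and $j$ replaces her. By Theorem 5, BWM earns strictly more on this structure and no less on any other. ∎

For identical priors with $f(\tau)>1$, CWM is dominated even by a mechanism that never runs a deficit. Take $M(R,b)$ with $b_i=\min\{\psi^{-1},2\tau\}$ for $i\in r_s$ and $b_i=0$ otherwise. A critical sequence contains at most one member of $r_s$. Her reward is at most $\tau$, while the winner pays at least $\tau$. On a path with two buyers a replacement still has positive probability, so Theorem 5 gives domination.

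The experiments in [13] use the uniform prior, for which $f(\tau)=1$. This case is exceptional.

**Proposition 14.** *Suppose that all buyers have the same log-concave density $f$, positive on $(0,1)$. Then CWM is Pareto optimal over $R$ if and only if the prior is uniform.*

*Proof.* By Theorem 13, it suffices to show that $f(\tau)\ge1$, with equality only if $f$ is constant. By log-concavity there is $\sigma\in\mathbb R$ with $f(\tau+t)\le f(\tau)e^{\sigma t}$ whenever $\tau+t\in(0,1)$. Put $G(x)=\int_0^xe^{\sigma t}\,dt$. Since $\phi(\tau)=0$,
$$\tau=\frac{1-F(\tau)}{f(\tau)}\le G(1-\tau).$$
We have $G'=1+\sigma G>0$. Hence $1+\sigma t>0$ on $[0,\tau]$, and $G^{-1}(\tau)=\int_0^\tau dt/(1+\sigma t)$. It follows that
$$\frac{F(\tau)}{f(\tau)}\le\int_0^\tau e^{-\sigma t}\,dt\le\int_0^\tau\frac{dt}{1+\sigma t}=G^{-1}(\tau)\le1-\tau.$$
Therefore $1/f(\tau)=\tau+F(\tau)/f(\tau)\le1$. Equality requires $\sigma=0$, and requires the bound on $f$ to be tight on both sides of $\tau$. Then $f$ is constant. ∎

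**Proposition 15.** *For every $\varepsilon>0$, there are identical log-concave priors on $[0,1]$ and a tree on which CWM earns at most $\varepsilon$ and BWM earns at least $1-\varepsilon$.*

*Proof.* Let $F(x)=1-(1-x)^\beta$ with $\beta>1$. Then $\tau=1/(\beta+1)$ and $F(\tau)\le1-1/e$. Take a path of $\ell$ buyers starting at the seller, and attach $n$ leaves to its last buyer. If some buyer on the path has valuation at least $\tau$, CWM sells to the first such buyer at $\tau$. So
$$\mathrm{Rev}_{\mathrm{CWM}}(r)\le\frac1{\beta+1}+(1-1/e)^\ell.$$

In BWM, the loss $L_i^*$ is zero when $P_i\ge\phi^{-1}(c_i)$, which always holds for a leaf. Otherwise, put $q=(\ln\beta)/\beta$. Apply Lemma 6 to the step function with threshold $\theta'=\max\{P_i,q\}$ and to $u(0)=\theta'-P_i$. Here $d=0$, and $g_i\le f$ on $[\tau,1]$. Hence
$$L_i^*\le q+1-F(q)\le\frac{1+\ln\beta}{\beta}.$$
By Lemmas 1 and 4,
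$$\mathrm{Rev}_{\mathrm{BWM}}(r)\ge\mathrm{OPT}(r)-\frac{\ell\,(1+\ln\beta)}{\beta}.$$
For fixed $\beta$, $\mathrm{OPT}(r)\to1$ as $n\to\infty$. Choosing first $\ell$, then $\beta$, and then $n$ large enough proves the claim. ∎

## 6 Discussion and Future Work

Although an optimal diffusion auction exists only over cut-free sets of networks, every set has an essentially unique auction that is optimal from below. Our results do not describe the whole Pareto frontier. Priors over structures that do not fall steeply with size may select other points of it. We also claim no worst-case approximation ratio for BWM beyond the one it inherits from CWM.

Two restrictions deserve further study. Lemma 6 uses the monotonicity of virtual costs, and removing it would presumably require ironing. Also, the deficit-free mechanism of Section 5.3 improves on CWM, but we do not know which mechanism is optimal from below when rewards are allowed and deficits are forbidden on every bid profile.
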